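# Model error in D-optimal designs: the limits of water-filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian D-optimal designs tend to repeat measurements, and a common remedy is to add a correlated model error to the noise. Daon studied this in a linear Gaussian model where any unit vector may be measured, and solved the case without model error by water-filling. We determine how far that solution can be extended.

Let $m$ be the number of measurements. Let $\alpha$ and $\eta$ bound the prior covariance in observation space and the model error covariance, in units of the noise variance. (a) For every fixed rational $\alpha>0$ and $0<\eta\le 1/2$, it is NP-hard to compute the optimal expected information gain within $c\,m\eta\min(\alpha,\eta)$, where $c>0$ is an absolute constant. This holds even when both covariances have condition number at most two. (b) In the same range, the optimal gain can be computed within $2m\eta\min(\alpha,\eta)$ in polynomial time. (c) For unrestricted Gaussian priors, the best polynomial-time approximation ratio for the optimal gain is $1+\Theta(\min(\eta,1))$, unless P = NP. (d) Every clustered local maximizer is globally optimal, so the difficulty arises only where no optimal design is clustered.

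## 1 Introduction

An experimenter with a limited budget must decide what to measure. When the choice is from a finite list, this is a combinatorial problem, and one expects it to be hard. Allowing every unit vector as a measurement removes the list, and with independent errors the problem then has an explicit solution. That solution often permits the same measurement to be taken several times. This is called *clusterization*, and it is usually discouraged by modelling the errors as correlated. We study what this change does to the tractability of the problem.

### 1.1 D-optimal designs with unit-norm measurements

We use the model of Daon [4], with observation space $\mathbb R^n$. A parameter $\mathbf p$ has a Gaussian prior with covariance $\Gamma_{\rm pr}$, and $\mathcal F$ is a linear forward operator. A *design* is a matrix $X\in\mathbb R^{n\times m}$ with unit columns. It is *clustered* if two columns coincide. The data are
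$$\mathbf d=X^t(\mathcal F\mathbf p+\varepsilon')+\varepsilon,\qquad \varepsilon'\sim\mathcal N(0,\Gamma_{\rm model}),\quad \varepsilon\sim\mathcal N(0,\sigma^2I_m),$$
with $\mathbf p,\varepsilon',\varepsilon$ independent. Put
$$A=\sigma^{-2}\mathcal F\Gamma_{\rm pr}\mathcal F^*,\qquad B=\sigma^{-2}\Gamma_{\rm model},\qquad S=A+B.$$
The expected information gain is
$$\Psi(X)=\tfrac12\log\det(I+X^tSX)-\tfrac12\log\det(I+X^tBX).\tag{1}$$
A design is *D-optimal* if it attains the maximum $\Psi^*$ of (1).

### 1.2 A toy model

Even a small model error can change the answer completely. Take $n=m$ and $A=\frac1{2m}\operatorname{diag}(2,1,\dots,1)$. For $B=0$, it is optimal to measure the first coordinate $m$ times. For $B=\eta I$ with $\eta>0$ fixed, that design gains $\frac12\log(1+\frac1{1+m\eta})$, which tends to zero as $m\to\infty$. Measuring each coordinate once gains $\frac1{4(1+\eta)}$ in the limit.

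### 1.3 Water-filling and model error

For $B=0$, Daon [4, Theorem 5.7] describes the optimum by water-filling over the leading eigenvectors of $A$. For $B\ne0$, he gives first-order conditions and the gain from one more measurement [4, Theorem 3.5 and Proposition 4.1]. Kleywegt, Milz, Singh and Xie [10] obtain polynomial-time water-filling solutions for non-increasing convex spectral criteria of a prior information matrix updated by the design. Criterion (1) is a difference of two log-determinants, and is not of that form.

For $m\ge n$, maximizing (1) is a concave problem in $XX^t$. In information theory it gives the secrecy capacity of a degraded Gaussian wiretap channel [14]. For $m=1$, it is a generalized eigenvalue problem.

The hardness results for optimal design that we know select from a finite list of candidates [1, 3, 11], and their reductions rely on that list. Lai, Lim and Ye [12] prove that quadratic optimization over the Grassmannian is NP-hard and has no fully polynomial approximation scheme. Their objective has a term for each edge of a graph. In (1), the feasible set has no distinguished directions, and the input is only two quadratic forms.

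This leaves three questions. Does water-filling extend to nonzero model error? If not, how accurately can the optimum be computed? And how is the difficulty related to clusterization?

### 1.4 Contribution

Throughout, $\|A\|\le\alpha$ and $\|B\|\le\eta$, where $\alpha,\eta$ are fixed positive rationals.

1. **Does water-filling extend to nonzero model error?** Not in a form computable in polynomial time, unless P = NP. For every $\alpha$ and every $\eta\le1$, it is NP-hard to compute $\Psi^*$ within a small absolute constant times $m\eta\min(\alpha,\eta)$. The same holds for finding a design that close to optimal. The hard instances have spectra in $[\alpha/2,\alpha]$ and $[\eta/2,\eta]$. See Theorem 3.4.

2. **How accurately can the optimum be computed?** For $\eta\le1/2$, the lower bound is attained up to an absolute constant: $\Psi^*$ can be computed within $2m\eta\min(\alpha,\eta)$ in polynomial time. With no bound on $A$ and any $\eta$, the best polynomial-time approximation ratio for $\Psi^*$ is $1+\Theta(\min(\eta,1))$, unless P = NP. See Theorem 4.6.

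3. **How is the difficulty related to clusterization?** Every clustered local maximizer is D-optimal, and its value is that of a concave program. See Proposition 5.1.

#### 1.4.1 Implications

Suppose the signal is at least as strong as the noise, and $\eta$ is small. Model error can then change $\Psi^*$ by an amount of order $m\eta$. Our results say that this first-order effect can always be computed, while the second-order effect is NP-hard to determine.

Instances with a clustered optimum remain tractable. The computational cost of model error therefore appears only when it succeeds in removing clusterization.

#### 1.4.2 Other contributions

The lower bound rests on a statement in linear algebra, Proposition 3.2. Given a nonsymmetric $3m\times3m$ matrix of norm at most one, it is NP-hard to tell whether it has $m$ orthonormal eigenvectors, or whether every orthonormal family of $m$ vectors has mean squared residual above an absolute constant.

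### 1.5 Limitations

The results concern the unit-norm model and do not address point sensors. The lower bound is a worst-case statement, and its constant is very small. It does not cover commuting $A$ and $B$.

The sharp polynomial-time upper bounds concern the value $\Psi^*$. Their proofs also construct designs of the stated quality from exact solutions of auxiliary problems, but we do not analyze the bit complexity of that last step.

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. Polynomial time means polynomial in $m$ and in the bit length of the rational matrices $A,B$. We assume $A\neq0$.

### 2.1 Designs as matrices

For $P,Q\succeq0$, define
$$P_Q=P(I+QP)^{-1}=(I+PQ)^{-1}P.$$
By Woodbury's identity,
$$z^tP_Qz=\min_y\big\{(z-Q^{1/2}y)^tP(z-Q^{1/2}y)+\|y\|^2\big\}.$$
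Hence $0\preceq P_Q\preceq P$, and $P_Q$ is increasing and concave in $P$.

With $M=XX^t$, twice the criterion equals
$$J(M)=\log\det(I+SM)-\log\det(I+BM)=\log\det(I+Y(M)),$$
where $Y(M)=A^{1/2}M_BA^{1/2}$. So $J$ is increasing and concave, and $J(M)\le\|A\|\operatorname{tr}M$. Let
$$\mathcal M=\{M\succeq0:\operatorname{tr}M\le m\},\qquad \mathcal M_m=\{M\in\mathcal M:\operatorname{rank}M\le m\}.$$
Every $M\in\mathcal M_m$ of trace $m$ equals $XX^t$ for some design $X$. This is [4, Lemma 5.6], a case of the Schur–Horn theorem. Therefore
$$J^*:=2\Psi^*=\max_{\mathcal M_m}J.$$

Let $M,M_0\succeq0$, and put $E=M-M_0$, $R=I+M_0B$, $N=M_B$ and $N_0=(M_0)_B$. Multiplying out gives $N-N_0=R^{-1}E(I+BM)^{-1}$, and
$$R(N-N_0)R^t=E-EB_ME,\qquad B_{M_0}-B_M=B_{M_0}EB_M.\tag{2}$$

### 2.2 Decoupling the measurements

For a vector $x$ of any length, let
$$h(x)=J(xx^t)=\log\frac{1+x^tSx}{1+x^tBx}.$$
For fixed $u$, the function $p\mapsto h(\sqrt p\,u)$ is nondecreasing and concave, and it vanishes at zero.

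**Lemma 2.1.** *Every $M\in\mathcal M_m$ can be written as $\sum_{j=1}^mx_jx_j^t$, with $x_i^tBx_j=0$ for $i\ne j$. For any such representation, $J(M)\le\sum_jh(x_j)$. Equality holds if also $x_i^tAx_j=0$ for $i\neq j$.*

*Proof.* Write $M=XX^t$ with $m$ columns. Multiply $X$ on the right by an orthogonal matrix to make $X^tBX$ diagonal. Then apply Hadamard's inequality to $I+X^tSX$. ∎

## 3 Answer to Question 1: Model error makes the problem hard

We first encode a graph in a nonsymmetric matrix $T$. We then build $A$ and $B$ so that good designs correspond to orthonormal eigenvectors of $T$. Two published results are used.

**Gap colouring** [6, Proposition 15]. There is an absolute $\delta>0$ for which it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a $\delta$ fraction of the edges monochromatic.

**Kazhdan's property (T) for $SL_3(\mathbb Z)$** [2]. Let $g_1,\dots,g_6$ be the elementary matrices $I+e_ie_j^t$, $i\ne j$. In every finite-dimensional orthogonal representation of $SL_3(\mathbb Z)$, the distance from a vector $z$ to the invariant subspace is at most $C\max_l\|g_lz-z\|$.

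### 3.1 Seven matrices that single out a basis

A design is free to mix the coordinates that represent vertices, and we must make this costly. We apply property (T) to a conjugation action, as is done for dimension expanders and quantum expanders [8, 15].

Given $n_0\ge2$, choose a prime $p\in[n_0,2n_0]$. Let $d=p^2+p+1$ and $n_1=n_0d$. The group $SL_3(\mathbb Z)$ acts 2-transitively on the $d$ points of the projective plane over $\mathbb F_p$. Let $\Pi_l$ be the permutation matrix of $g_l$, and put
$$W_l=I_{n_0}\otimes\Pi_l,\qquad l=1,\dots,6.$$

Take a Sylvester–Hadamard matrix whose order lies in $(d/2,d]$. It has at least $n_0$ rows. Pad its $v$-th row with zeros to length $d$, and let $Z_v$ be the diagonal matrix with these entries. Then $\|Z_v-Z_w\|_F^2\ge d$ for $v\ne w$. Put $W_7=\bigoplus_{v=1}^{n_0}Z_v$.

For $n_1\times n_1$ matrices, write $\|P\|_2=\|P\|_F/\sqrt{n_1}$.

**Lemma 3.1.** *Suppose $\|P\|\le2$ and $\|PW_l-W_lP\|_2\le\zeta$ for $l=1,\dots,7$. Then there is a diagonal $D$ with $\|D\|\le2$ and*
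$$\|P-D\otimes I_d\|_2\le C(\zeta+d^{-1/2}).$$

*Proof.* Let $\bar P$ be the average of the conjugates of $P$ under the finite group generated by $W_1,\dots,W_6$. This is the orthogonal projection of $P$ onto the invariant matrices, so $\|P-\bar P\|_2\le C\zeta$.

Let $\Pi_0$ be the projector onto constant vectors in $\mathbb R^d$. By 2-transitivity,
$$\bar P=Q\otimes(I-\Pi_0)+Q'\otimes\Pi_0,\qquad \|Q\|,\|Q'\|\le2.$$
Since $\Pi_0$ has rank one, $\|\bar P-Q\otimes I\|_2\le4d^{-1/2}$.

Let $D$ be the diagonal part of $Q$. Then
$$\|(Q-D)\otimes I\|_F^2\le\sum_{v,w}Q_{vw}^2\|Z_w-Z_v\|_F^2=\|(Q\otimes I)W_7-W_7(Q\otimes I)\|_F^2.$$
Thus $\|(Q-D)\otimes I\|_2\le\zeta+2\|P-Q\otimes I\|_2$, and the claim follows. ∎

### 3.2 Orthonormal eigenvectors

For a real square matrix $T$ and a unit vector $u$, define the squared residual
$$\operatorname{res}(u)=\|Tu-(u^tTu)u\|^2=\|Tu\|^2-(u^tTu)^2.$$

**Proposition 3.2.** *There is an absolute $\gamma>0$ with the following property. Each instance of gap colouring determines a real $3m\times3m$ matrix $T$ of polynomial size, with $\|T\|\le1$, such that:*

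1. *In the colourable case, $T$ has $m$ orthonormal eigenvectors whose eigenvalues sum to zero.*
2. *In the other case, $\sum_j\operatorname{res}(u_j)\ge\gamma m$ for all orthonormal $u_1,\dots,u_m$.*

*The matrix $T$ can be computed to $L$ bits in time polynomial in $L$ and the size of the graph.*

*Proof.* Replace the graph by disjoint copies of itself, the number of copies being a large constant multiple of three. The number $n_0$ of vertices is then as large as we need. In the colourable case, permuting colours between copies gives a proper colouring with equal classes. Let $K$ be the adjacency matrix.

*Construction.* Define $n_1\times n_1$ matrices $R_{cc'}$ for $c,c'\in\{0,\dots,5\}$ as follows. Assign $W_1,\dots,W_7$ to seven of the ten pairs $1\le c<c'\le5$. Assign $I$ to every other pair with $c\le c'$, and put $R_{c'c}=R_{cc'}^t$. In particular $R_{cc}=R_{0c}=I$.

Use the 18 indices $i=(c,k)$, where $k\in\{1,2,3\}$ is a colour. Let $H$ be the symmetric block matrix with
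$$H_{(c,k),(c',k')}=\begin{cases}R_{cc'}&k\ne k',\\ \frac15K\otimes I_d&k=k',\ c\ne c',\\ 0&k=k',\ c=c'.\end{cases}$$
Then $\|H\|\le17$. Put $V=(I+H/34)^{1/2}$. Its block columns satisfy
$$V_i^tV_i=I,\qquad V_i^tV_j=H_{ij}/34\quad(i\ne j).\tag{3}$$

Let $\lambda_i$ be 18 equally spaced numbers from $-1/2$ to $1/2$, and set
$$\Lambda=\bigoplus_i\lambda_iI_{n_1},\qquad T=V\Lambda V^{-1},\qquad m=6n_1.$$
We have $\|V\|^2\le3/2$ and $\|V^{-1}\|^2\le2$, so $\|T\|\le1$. The binomial series for $V^{\pm1}$ converge geometrically, which gives the claim on computation.

*Part 1.* For each $(c,k)$, take the vectors $V_{(c,k)}(e_v\otimes e_s)$, where $v$ has colour $k$ and $1\le s\le d$. These are $m$ eigenvectors of $T$.

They are orthonormal by (3). Indeed, $R_{cc'}$ has no entries between distinct vertices, and $K$ has no entries within a colour class. Each $\lambda_i$ occurs $n_1/3$ times, so the eigenvalues sum to zero.

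*Part 2.* Suppose an orthonormal family has $\sum_j\operatorname{res}(u_j)<\gamma m$, where $\gamma\le1$. We construct a good colouring.

Assign each $u=u_j$ to an index $i$ for which $\lambda_i$ is nearest to $t=u^tTu$. Every other $\lambda_{i'}$ is at distance at least $1/34$ from $t$. Since
$$\|(\Lambda-t)V^{-1}u\|^2\le2\operatorname{res}(u),$$
the part of $V^{-1}u$ outside block $i$ has squared norm at most $C\operatorname{res}(u)$.

Let $U_i$ have as columns the $m_i$ vectors assigned to $i$, and let $\Xi_i$ be the $i$-th block row of $V^{-1}U_i$. Then $\|\Xi_i\|^2\le2$ and $\|U_i-V_i\Xi_i\|_F\le C\sqrt{\gamma n_1}$. Orthonormality and (3) give
$$\|\Xi_i^t\Xi_i-I\|_F\le C\sqrt{\gamma n_1},\qquad \|\Xi_i^tH_{ij}\Xi_j\|_F\le C\sqrt{\gamma n_1}.$$
Hence the matrices $P_i=\Xi_i\Xi_i^t$ have norm at most two, and
$$\|P_i^2-P_i\|_2\le C\sqrt\gamma,\qquad \|P_iH_{ij}P_j\|_2\le C\sqrt\gamma,\qquad |\operatorname{tr}P_i-m_i|\le C\sqrt\gamma\,n_1.\tag{4}$$

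Put $\Sigma_c=\sum_kP_{(c,k)}$. Since $R_{cc}=I$, (4) gives $\|\Sigma_c^2-\Sigma_c\|_2\le C\sqrt\gamma$. Using $\sum_im_i=6n_1$,
$$\sum_c\|I-\Sigma_c\|_F^2=6n_1-\sum_c\operatorname{tr}\Sigma_c+\sum_c\operatorname{tr}(\Sigma_c^2-\Sigma_c)\le C\sqrt\gamma\,n_1.$$

Let $\zeta=\gamma^{1/4}+d^{-1/2}$, and write $P\approx Q$ for $\|P-Q\|_2\le C\zeta$. This relation is preserved under multiplication by matrices of bounded norm. We have shown $\Sigma_c\approx I$. Since $R_{0c}=I$,
$$P_{(0,k)}\approx P_{(0,k)}\Sigma_c\approx P_{(0,k)}P_{(c,k)}\approx\Sigma_0P_{(c,k)}\approx P_{(c,k)}.$$

Write $P_k=P_{(0,k)}$. By (4), $P_k(K\otimes I)P_k\approx0$, and $P_kW_lP_{k'}\approx0$ for all $l$ and all $k\ne k'$. As $\sum_kP_k\approx I$, it follows that
$$P_kW_l\approx P_kW_lP_k\approx W_lP_k.$$
Lemma 3.1 gives diagonal matrices $D_k$ with $P_k\approx D_k\otimes I$. Therefore
$$\Big\|\sum_kD_k-I\Big\|_F^2\le C\zeta^2n_0,\qquad \sum_k\|D_kKD_k\|_F^2\le C\zeta^2n_0.$$

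Give each vertex $v$ a colour $k$ that maximizes $(D_k)_{vv}$. By the first inequality, this entry is at least $1/4$ for all but $C\zeta^2n_0$ vertices. Each exceptional vertex meets five edges. A monochromatic edge between two other vertices contributes at least $4^{-4}$ to the second sum.

So at most $C\zeta^2n_0$ edges are monochromatic. For a small absolute $\gamma$ and large $n_0$, this is less than a $\delta$ fraction of the edges, a contradiction. ∎

### 3.3 From eigenvectors to measurements

Given $a,b>0$ and a small $\epsilon>0$, put
$$s_0=\frac b{1+b},\quad s_1=\frac{a+b}{1+a+b},\quad \mu=s_1-s_0,\quad \kappa=s_1+s_0,\quad \omega=\mu\kappa,\quad \theta=\frac{\epsilon s_0}{\kappa}.$$
Note that $\omega\le\kappa\le2$ and $\theta\le\epsilon/2$. Let $h_0=\log(1+\frac a{1+b})$. For $\|T\|\le1$ and $T_s=(T+T^t)/2$, define
$$A=a\Big(I-\kappa\theta\,T_s-\frac{\kappa\theta^2}{2(1+b)}T^tT\Big),\qquad B=b\,(I-\epsilon T_s).\tag{5}$$
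Both $A/a$ and $B/b$ are within $O(\epsilon)$ of $I$.

**Lemma 3.3.** *Let $\epsilon$ be below a suitable absolute constant. For every unit vector $u$ and every $p\ge0$,*
$$h(\sqrt p\,u)\le h_0+\mu(p-1)-\tfrac12\omega\theta^2\operatorname{res}(u)+C\omega\theta^3.$$
*If $Tu=\lambda u$ and $p=1+\theta\lambda$, then $h(\sqrt p\,u)\ge h_0+\mu(p-1)-C\omega\theta^3$.*

*Proof.* Write $\hat a=u^tAu$, $\hat b=u^tBu$, $\hat s=\hat a+\hat b$ and $\phi(p)=h(\sqrt p\,u)$. Put $t=\theta u^tTu$ and $v=\theta^2\|Tu\|^2$. Then $|t|\le\theta$ and $v-t^2=\theta^2\operatorname{res}(u)$.

Since $\mu=a/((1+b)(1+a+b))$, definition (5) gives the exact relations
$$1+\hat b=(1+b)(1-\kappa t),\qquad \frac{1+\hat s}{1+\hat b}=e^{h_0}\Big(1-\frac{\omega v}{2(1-\kappa t)}\Big).$$
Also $\hat a=a(1-\kappa t)(1+O(\kappa\theta^2))$. Consequently
$$\phi(1)=h_0-\tfrac12\omega v+O(\omega\theta^3),$$
$$\phi'(1)=\frac{\hat a}{(1+\hat s)(1+\hat b)}=\frac{\mu\,(1+O(\kappa\theta^2))}{1-\kappa t}=\mu+\omega t+O(\omega\theta^2).$$

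The second derivative is given by
$$-\phi''(p)=\frac{\hat a}{(1+p\hat s)(1+p\hat b)}\Big(\frac{\hat s}{1+p\hat s}+\frac{\hat b}{1+p\hat b}\Big).$$
At $p=1$, the bracket is $2-(1+\hat s)^{-1}-(1+\hat b)^{-1}=\kappa+O(\kappa\theta)$. For $|p-1|\le2\theta$, each denominator is $1+O(\theta)$ times its value at $p=1$. So $-\phi''(p)=\omega(1+O(\theta))$ on this interval.

Let $e(y)=\phi(1+y)-h_0-\mu y$. For $|y|\le2\theta$, Taylor's theorem gives
$$e(y)=-\tfrac12\omega\big[(y-t)^2+\theta^2\operatorname{res}(u)\big]+O(\omega\theta^3),\qquad e'(y)=\omega\,(t-y+O(\theta^2)).$$
Taking $y=t$ proves the second claim. For small $\epsilon$, we have $e'(-2\theta)>0>e'(2\theta)$. Since $e$ is concave, its maximum over $y\ge-1$ is attained in $[-2\theta,2\theta]$. This proves the first claim. ∎

**Theorem 3.4.** *There is an absolute $c>0$ such that the following problem is NP-hard for all fixed rational $\alpha>0$ and $0<\eta\le1$. The input consists of $m$, a rational $\psi$, and rational symmetric $3m\times3m$ matrices with*
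$$\tfrac\alpha2I\preceq A\preceq\alpha I,\qquad \tfrac\eta2I\preceq B\preceq\eta I.$$
*The task is to distinguish $\Psi^*\ge\psi$ from $\Psi^*\le\psi-c\,m\eta\min(\alpha,\eta)$.*

*Proof.* Take $T$ from Proposition 3.2. Define $A,B$ by (5), with $a=3\alpha/4$ and $b=3\eta/4$. For small $\epsilon$, their spectra lie strictly inside the required intervals.

In the colourable case, take the orthonormal eigenvectors $u_j$, with eigenvalues $t_j$, and put $x_j=\sqrt{1+\theta t_j}\,u_j$. Then $\sum_j\|x_j\|^2=m$. These vectors are pairwise orthogonal for each of the forms $I$, $T_s$ and $T^tT$, hence for $A$ and $B$. Lemmas 2.1 and 3.3 give
$$J^*\ge mh_0-C\omega\theta^3m.$$

In the other case, apply Lemma 2.1 to an optimal $M$ of trace $m$. Write $x_j=\sqrt{p_j}\,u_j$, where the $u_j$ are $B$-orthogonal unit vectors. If some $x_j$ vanish, complete the family to keep this property. The normalized vectors $B^{1/2}u_j$ are orthonormal, and each is within $C\epsilon$ of $u_j$. The function $\operatorname{res}$ is 6-Lipschitz on the unit sphere, so $\sum_j\operatorname{res}(u_j)\ge(\gamma-C\epsilon)m$. Since $\sum_jp_j=m$, Lemma 3.3 gives
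$$J^*\le mh_0-\tfrac12\omega\theta^2(\gamma-C\epsilon)m+C\omega\theta^3m.$$

Fix an absolute rational $\epsilon$ so small that the two bounds differ by at least $\gamma\omega\theta^2m/4$. As $b\le1$,
$$\omega\theta^2=\epsilon^2s_0^2\,\frac{a}{a+2b+2b(a+b)}\ge\frac{\epsilon^2ab^2}{16(a+b)}\ge\frac{\epsilon^2}{32}\,b\min(a,b).$$

Finally, we make the input rational. Perturbing $A$ and $B$ by at most $\delta'$ in norm, within the positive semidefinite cone, changes $J$ on $\mathcal M$ by at most $3m\delta'$. So polynomially many bits of $A$, $B$ and $h_0$ preserve half of the gap. ∎

The gain of a given design is easy to evaluate. The theorem therefore also rules out, unless P = NP, finding in polynomial time a design whose loss is at most half of this gap.

## 4 Answer to Question 2: The lower bound is attained

We first relax the rank constraint, which determines $\Psi^*$ within a factor $1+O(\eta)$. We then linearize the model error term at the relaxed solution, which reduces the additive error to $O(m\eta^2)$.

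### 4.1 A concave relaxation

The following device is modelled on Nikolov's concave extension of the log-determinant [17]. For $\tau\ge0$, let
$$\nu(\tau)=\log(1+\tau)-\frac\tau{1+\tau},\qquad f_\tau(\lambda)=\begin{cases}\lambda/(1+\tau)&\lambda\le\tau,\\ \log(1+\lambda)-\nu(\tau)&\lambda\ge\tau.\end{cases}$$
The function $f_\tau$ is increasing, concave and continuously differentiable. It satisfies $f_\tau(0)=0$ and $\nu(\tau)+f_\tau(\lambda)\ge\log(1+\lambda)$. With $\bar\tau=m\|A\|$, define
$$\Phi_\tau(M)=m\nu(\tau)+\operatorname{tr}f_\tau(Y(M)),\qquad \Phi=\min_{0\le\tau\le\bar\tau}\Phi_\tau,\qquad U=\max_{\mathcal M}\Phi.$$
Each $\Phi_\tau$ is concave, and hence so is $\Phi$. On $\mathcal M_m$ we have $\Phi_\tau\ge J=\Phi_0$. So $\Phi=J$ there, and $J^*\le U$.

If $\lambda_i$ are the eigenvalues of $Y(M)$, then for $\tau>0$,
$$\partial_\tau\Phi_\tau(M)=\frac{\tau}{(1+\tau)^2}\Big(m-\sum_i\min(1,\lambda_i/\tau)\Big).\tag{6}$$
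The bracket is nondecreasing in $\tau$, so $\Phi_\tau(M)$ is quasiconvex in $\tau$. By Sion's theorem [18], a continuous concave–quasiconvex function on a product of compact convex sets has a saddle point. Fix one and call it $(M_0,\tau)$. Thus $M_0$ maximizes $\Phi_\tau$ over $\mathcal M$, and $\Phi_\tau(M_0)=\Phi(M_0)=U$.

Let $R$ and $N_0$ be as in (2), and put $\widehat G=A^{1/2}f_\tau'(Y(M_0))A^{1/2}$. By (2), the gradient of $\Phi_\tau$ at $M_0$ is the matrix $G\succeq0$ with $R^tGR=\widehat G$. Let $\xi=\|G\|$. Since $\widehat G\succeq A/(1+\bar\tau)$,
$$\xi\ge\frac{\|A\|}{(1+m\|A\|)(1+m\eta)^2}>0.\tag{7}$$
Optimality means that $M_0$ maximizes $\operatorname{tr}(GM)$ over $\mathcal M$. Hence
$$GM_0=\xi M_0,\qquad \operatorname{tr}M_0=m.\tag{8}$$

**Lemma 4.1 (Stability).** *For $M\in\mathcal M$ and $E=M-M_0$, we have $\xi\operatorname{tr}(EB_ME)\le U-\Phi(M)$.*

*Proof.* Let $N=M_B$. Concavity of the trace function gives
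$$\Phi(M)-U\le\Phi_\tau(M)-\Phi_\tau(M_0)\le\operatorname{tr}\big(G\,R(N-N_0)R^t\big).$$
Now $RNR^t\succeq0$ and $G\preceq\xi I$. Also $RN_0=M_0$, so $GRN_0=\xi RN_0$ by (8). The right side is therefore at most $\xi\operatorname{tr}(R(N-N_0)R^t)$. Conclude by (2) and $\operatorname{tr}E\le0$. ∎

**Proposition 4.2 (Rounding).** *If $\eta\le1/2$, then*
$$U\le(1+\eta+\eta^2)J^*\qquad\text{and}\qquad U-J^*\le m\eta(1+\eta)^2\xi.$$

*Proof.* Let $k=\operatorname{rank}M_0$. If $k\le m$, then $U=J^*$. So assume $k>m$.

*Step 1: an orthogonal system.* Write $N_0=ZZ^t$, where $Z$ has $k$ columns $z_i$ and $Z^tAZ=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_k)$. The columns $w_i$ of $W=RZ$ are independent and lie in the range of $M_0$. By (8),
$$\xi W^tW=W^tGW=Z^t\widehat GZ=\operatorname{diag}\big(\lambda_if_\tau'(\lambda_i)\big).$$
So the $w_i$ are orthogonal, and every $\lambda_i$ is positive.

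The bracket in (6) is then negative near zero. It is nonnegative at $\bar\tau$, since $\sum_i\lambda_i\le\bar\tau$. Hence $\tau>0$, and the numbers $\pi_i=\min(1,\lambda_i/\tau)$ sum to $m$.

Let $k_0$ be the number of $\lambda_i\ge\tau$, and put
$$r=m-k_0=\sum_{i>k_0}\pi_i>0,\qquad q=\frac{\tau}{\xi(1+\tau)}.$$
Then $\|w_i\|^2\ge q$ for $i\le k_0$, and $\|w_i\|^2=q\pi_i$ for $i>k_0$. Moreover,
$$U=\sum_{i\le k_0}\log(1+\lambda_i)+r\log(1+\tau).\tag{9}$$

*Step 2: $q\le1+\eta$.* Let $p_1\ge\dots\ge p_k>0$ be the nonzero eigenvalues of $M_0$. We have
$$WW^t=M_0+M_0BM_0\preceq M_0+\eta M_0^2,$$
so $q\pi_i\le\|w_i\|^2\le p_i+\eta p_i^2$. Suppose $q>1+\eta$. Then $\pi_i<p_i$ whenever $p_i\le1$, and this is also true when $p_i>1$. That contradicts $\sum_i\pi_i=m=\sum_ip_i$.

*Step 3: a matrix of rank $m$.* Put $\rho=(1+\eta+\eta^2)^{-1}$. Then $\rho\ge1/2$ and $\rho(1+\eta q)\le1$. Define
$$N=\sum_{i\le k_0}z_iz_i^t+\sum_{k_0<i\le m}\frac\rho{\pi_i}z_iz_i^t,\qquad \Delta=R(N-N_0)R^t.$$
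The eigenvalues of $\Delta$ are $q(\rho-\pi_i)$ for $k_0<i\le m$, then $-q\pi_i$ for $i>m$, and zeros. Thus $\Delta\preceq q\rho I$ and $\operatorname{tr}\Delta=-qr(1-\rho)$.

The weights $\pi_i$, $i>k_0$, lie in $[0,1]$ and sum to $r$. Hence $\sum_{i>k_0}\pi_i\cdot\pi_i$ is at most the sum of the $r$ largest of them. Since $\rho\ge1/2$,
$$\operatorname{tr}\Delta^2=q^2\Big(r\rho^2-2\rho\sum_{k_0<i\le m}\pi_i+\sum_{i>k_0}\pi_i^2\Big)\le q^2r\rho^2.$$

Let $Q=I+B^{1/2}M_0B^{1/2}$ and $Q_1=Q-B^{1/2}\Delta B^{1/2}$. Then $Q_1\succeq(1-\eta q\rho)I\succeq\rho I$. From $B^{1/2}R^{-1}=Q^{-1}B^{1/2}$, we get
$$I-B^{1/2}N_0B^{1/2}=Q^{-1},\qquad I-B^{1/2}NB^{1/2}=Q^{-1}Q_1Q^{-1}\succ0.$$
So $M=N(I-BN)^{-1}$ is positive semidefinite, has rank $m$, and satisfies $M_B=N$.

*Step 4: the budget.* Using $R^{-1}=I-N_0B$, one checks that
$$M-M_0=R(N-N_0)(I-BN)^{-1},$$
$$(I-BN)^{-1}=R^t+B^{1/2}(I-B^{1/2}NB^{1/2})^{-1}B^{1/2}(N-N_0)R^t.$$
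Since $B^{1/2}(N-N_0)R^t=Q^{-1}B^{1/2}\Delta$, these combine to give
$$M-M_0=\Delta+\Delta B^{1/2}Q_1^{-1}B^{1/2}\Delta\preceq\Delta+\frac\eta\rho\Delta^2.$$
Therefore $\operatorname{tr}M-m\le qr\big(\rho(1+\eta q)-1\big)\le0$, and $M\in\mathcal M_m$.

*Step 5: the value.* We obtain
$$J^*\ge J(M)=\sum_{i\le k_0}\log(1+\lambda_i)+r\log(1+\rho\tau).$$
Compare this with (9). Concavity of the logarithm gives $J^*\ge\rho U$. Also,
$$U-J^*\le r\,\frac{(1-\rho)\tau}{1+\rho\tau}\le r\,\frac{1-\rho}{\rho}\,\xi q\le m\eta(1+\eta)^2\xi.\qquad∎$$

### 4.2 One more water-filling step

Let $\ell(M)=\log\det(I+BM)$. It is concave, with gradient $B_M$. Replacing it by its tangent at $M_1$ gives the lower bound
$$J(M;M_1):=\log\det(I+SM)-\ell(M_1)-\operatorname{tr}\big(B_{M_1}(M-M_1)\big)\le J(M).$$
This substitution underlies the alternating method for wiretap channels in [13]. We show that one step from $M_0$ suffices, and that the step can be solved under the rank constraint.

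**Proposition 4.3.** *If $\eta\le1/2$ and $M^*$ maximizes $J$ over $\mathcal M_m$, then $J(M^*;M_0)\ge J^*-m\eta^2(1+\eta)^2$.*

*Proof.* Let $E=M^*-M_0$. By concavity, $\ell(M^*)-\ell(M_0)\ge\operatorname{tr}(B_{M^*}E)$. With (2), this gives
$$J^*-J(M^*;M_0)\le\operatorname{tr}\big((B_{M_0}-B_{M^*})E\big)=\operatorname{tr}(B_{M_0}EB_{M^*}E)\le\eta\operatorname{tr}(EB_{M^*}E).$$
By Lemma 4.1 and Proposition 4.2, the last trace is at most $(U-J^*)/\xi\le m\eta(1+\eta)^2$. ∎

**Lemma 4.4.** *For rational $S,K\succeq0$, the number*
$$V=\max_{M\in\mathcal M_m}\{\log\det(I+SM)-\operatorname{tr}(KM)\}$$
*can be computed within $2^{-L}$ in time polynomial in $L$ and the input size.*

*Proof.* For $\mu>0$, consider the dual function
$$g(\mu)=\mu m+\max\big\{\log\det(I+SM)-\operatorname{tr}((K+\mu I)M):M\succeq0,\ \operatorname{rank}M\le m\big\}.$$
It is convex, and $g(\mu)\ge\max(V,\mu m)$.

Put $D=(K+\mu I)^{-1/2}$ and $S_\mu=DSD$. Substitute $M=DXX^tD$, with $X\in\mathbb R^{n\times m}$ unrestricted. The inner objective becomes $\log\det(I+X^tS_\mu X)-\|X\|_F^2$. Its maximum is attained, and a maximizer satisfies $S_\mu X=X(I+X^tS_\mu X)$.

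Rotate the columns to make $X^tS_\mu X$ diagonal. The nonzero columns are then orthogonal eigenvectors of $S_\mu$. A column with eigenvalue $s$ has $s>1$ and squared norm $1-1/s$. It contributes $\log s-1+1/s$, which is positive and strictly increasing in $s>1$.

So a maximizer uses those of the $m$ largest eigenvalues of $S_\mu$ that exceed one. This gives an explicit formula for $g$. The only freedom in $M$ is the choice of a subspace of prescribed dimension in one eigenspace. Hence the set of maximizers is compact and connected.

By Danskin's formula, the subdifferential of $g$ is the convex hull of the values $m-\operatorname{tr}M$ over maximizers $M$. By connectedness, each point of that hull is itself such a value. There are now two cases.

- If $g$ has a minimizer $\mu>0$, some maximizer has trace $m$, so $V\ge g(\mu)$.
- Otherwise $g$ is increasing. Every maximizer then has trace at most $m$, so $V\ge g(\mu)-\mu m$ for all $\mu>0$.

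In both cases $V=\inf g$.

The function $g(\mu)-\mu m$ is nonincreasing and vanishes for $\mu\ge\|S\|$. It therefore suffices to minimize $g$ over $[2^{-L-1}/m,\,1+\operatorname{tr}S]$. This is a one-dimensional convex problem whose objective is computed from eigenvalues. ∎

### 4.3 Large model error

For large $\eta$ we add measurements one at a time. The argument is the usual one for greedy selection [5, 16], with Lemma 2.1 in place of submodularity.

**Proposition 4.5.** *For any $A,B\succeq0$, adding the best unit vector $m$ times gives a design with gain at least $(1-e^{-1/2})\Psi^*$.*

*Proof.* Let $M$ be the current matrix. Then
$$J(M+M')-J(M)=\log\det(I+S_MM')-\log\det(I+B_MM').$$
Since $S_M\succeq B_M$, this is a criterion of the same form as $J$. The best increase $g$ from one unit vector is the logarithm of the top generalized eigenvalue of $(I+S_M,I+B_M)$.

By monotonicity and concavity, a vector $x$ of any length gains at most $\max(1,\|x\|^2)g$. Apply Lemma 2.1 to the new criterion, with $M'=M^*$:
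$$J^*-J(M)\le J(M+M^*)-J(M)\le\sum_j\max(1,\|x_j\|^2)\,g\le2mg.$$
Each step thus multiplies the deficit by at most $1-\frac1{2m}$. ∎

### 4.4 The sharp accuracy

**Theorem 4.6.** *Fix positive rationals $\alpha$ and $\eta$. There is an absolute $c'>0$, independent of both, such that the following hold.*

1. *Let $\eta\le1/2$. On instances with $\|A\|\le\alpha$ and $\|B\|\le\eta$, the value $\Psi^*$ can be computed in polynomial time within $2m\eta\min(\alpha,\eta)$. Computing it within $c'm\eta\min(\alpha,\eta)$ is NP-hard.*
2. *Let $\eta$ be arbitrary. On instances with $\|B\|\le\eta$ and any $A$, the value $\Psi^*$ can be approximated in polynomial time within a factor $1+4\min(\eta,1)$. Approximating it within a factor $1+c'\min(\eta,1)$ is NP-hard.*

*Proof.* The hardness in part 1 follows from Theorem 3.4. For part 2, apply that theorem with both parameters equal to $\eta'=\min(\eta,1)$. Then $\Psi^*\le m\eta'/2$, while the gap is $cm\eta'^2$.

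We turn to the algorithms. The concave function $\Phi$ can be evaluated to any precision from the eigenvalues of $Y(M)$, using bisection in (6). By (2), it has a Lipschitz constant of polynomial bit length on $\mathcal M$. The ellipsoid method [7] therefore finds, in time polynomial in $L$ and the input, a rational $M_1\in\mathcal M$ with $\Phi(M_1)\ge U-2^{-L}$. Moreover,
$$J^*\ge\log\Big(1+\frac{\|A\|}{1+\|B\|}\Big),$$
so polynomially many bits also suffice for relative accuracy.

For $\eta\le1/2$, Proposition 4.2 now gives the factor $1+2\eta$. For $\eta>1/2$, Proposition 4.5 gives the factor $3$, since an error of $2^{-L}$ in each greedy step costs at most $m2^{-L}$. This proves part 2.

For part 1, first suppose $\alpha\le\eta$. Since $\Psi^*\le m\alpha/2$, Proposition 4.2 gives
$$0\le U/2-\Psi^*\le\tfrac34m\eta\alpha,$$
so it suffices to compute $U$.

Now suppose $\alpha>\eta$. Use Lemma 4.4 to compute $V_1=\max_{\mathcal M_m}J(\cdot\,;M_1)$, which is at most $J^*$. It remains to account for the use of $M_1$ in place of $M_0$. Put $E_1=M_1-M_0$. By (2) and Lemma 4.1,
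$$\|B_{M_0}-B_{M_1}\|^2\le\eta^3\operatorname{tr}(E_1B_{M_1}E_1)\le2^{-L}/\xi.$$
Concavity of $\ell$ gives
$$J(M^*;M_1)-J(M^*;M_0)\ge\operatorname{tr}\big((B_{M_0}-B_{M_1})(M^*-M_1)\big)\ge-2m\sqrt{2^{-L}/\xi}.$$
By (7), a polynomial $L$ makes this loss at most $m\eta^2$. Proposition 4.3 then yields
$$0\le\Psi^*-V_1/2\le\tfrac{13}{8}m\eta^2,$$
which leaves room for the error in computing $V_1$. ∎

## 5 Answer to Question 3: Clustered designs are the easy case

A clustered design has rank below $m$. Rank deficiency is known to certify global optimality in factorized convex problems [9]. Here each column has its own norm constraint, so we give a direct argument.

**Proposition 5.1.** *Let $A,B\succeq0$. If a clustered design $X$ is a local maximizer of $\Psi$ among designs, then $XX^t$ maximizes $J$ over all of $\mathcal M$. In particular, $X$ is D-optimal.*

*Proof.* Let $M=XX^t$ and $G=\nabla J(M)=S_M-B_M\succeq0$. The first-order conditions say that $Gx_j=\xi_jx_j$ for each column. Suppose $x_1=x_2=u$.

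For a unit vector $v\perp u$, replace these two columns by $u\cos s\pm v\sin s$. This changes $M$ by $2\sin^2s\,(vv^t-uu^t)$. Local optimality gives $v^tGv\le\xi_1$, and so $G\preceq\xi_1I$.

Suppose some column $w=x_j$ has $\xi_j<\xi_1$. Then $w\perp u$. Replace $x_j$ by $w\cos s+u\sin s$, and replace both $x_1$ and $x_2$ by $u\cos\frac s2-w\sin\frac s2$. This changes $M$ by
$$\tfrac12s^2(uu^t-ww^t)+O(s^3),$$
which increases $J$ for small $s\ne0$. This contradicts local optimality.

Hence $GM=\xi_1M$. For every $M'\in\mathcal M$, concavity now gives
$$J(M')-J(M)\le\operatorname{tr}(G(M'-M))\le\xi_1(\operatorname{tr}M'-m)\le0.\qquad∎$$

Whenever a clustered D-optimal design exists, $\Psi^*$ equals $\frac12\max_{\mathcal M}J$, and can be computed to any precision in polynomial time. The hardness in Theorem 3.4 therefore comes from instances in which no optimal design is clustered.
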